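# Quantum Annealing with Restarts Solves the Fixed-Rank Gaussian Hopfield Model in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**The two-pattern Gaussian Hopfield model is a standard example of the failure of quantum annealing in a spin glass phase. Knysh found that its spectrum contains tunnelling bottlenecks with gaps as small as $\exp(-cN^{3/4})$, and asked whether they can be circumvented. Here I prove that they can, with the Hamiltonian unchanged. For any fixed number of Gaussian patterns, I give an explicit, non-increasing, partly random schedule for a uniform transverse field. It does not depend on the instance and lasts $N(\ln N)^{O(1)}$. For all but a vanishing fraction of instances, coherent evolution under this schedule yields an exact ground state with probability at least $\exp[-(\ln N)^{O(1)}]$. With restarts, the time to solution is therefore quasi-polynomial. The proof treats the full $N$-spin Schrödinger equation.**

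Quantum annealing (QA) of the Gaussian Hopfield model starts from the state $|+\rangle$, with all spins along $x$, and evolves it under

$$
\hat H(t)=\hat H_z-\Gamma(t)\hat H_x,\qquad \hat H_z=-\frac1{2N}\Big|\sum_{i=1}^N\xi_i\hat\sigma_i^z\Big|^2,\qquad \hat H_x=\sum_{i=1}^N\hat\sigma_i^x. \tag{1}
$$

The $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^p$, where $p$ is the number of patterns. A run succeeds if a final measurement in the $z$ basis returns a minimiser of $\hat H_z$.

For $p=2$, Knysh [1] mapped the low-energy spectrum to that of a heavy particle in a random potential on a ring. A semiclassical and numerical analysis then gave about $0.15\ln N$ avoided crossings, with gaps $\exp[-c(\Gamma N)^{3/4}]$. In the Landau–Zener regime, many short runs do no better than one long run. The resulting running time is a stretched exponential, although the model is classically easy, and it has become a reference example of adiabatic slowdown [2]. Ref. [1] leaves open whether the obstruction can be avoided, noting that individual control of the spins helps in the random Ising chain.

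Non-adiabatic schedules are known to evade small gaps in other settings. There are numerical results for small random instances [3], a proof for the glued-trees oracle problem [4], and an analysis of permutation-symmetric costs [5]. One-step pulsed protocols provably solve certain symmetric and nearly symmetric planted problems [6]. Optimised schedules bypass the bottleneck of a frustrated Ising ring [7–9]. For the Hopfield model with a few *binary* patterns, a Landau–Zener estimate gives an annealing time of order $N$ [10].

The Gaussian model has no planted solution, permutation symmetry or free-fermion form, and its bottlenecks lie at random positions. I know of no earlier bound for it below the stretched exponential. The schedule given here comes from inverse engineering of mean-field equations, an idea applied to the uniform ferromagnet by Takahashi [11]. Its ramp ends with the $1/t$ decay studied by Yan and Sinitsyn [12]. The main work is to show that the exact quantum state keeps some weight on the one mean-field trajectory that leads to the optimum.

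## Results

**Summary.** Put $\ell=\ln N$ and $g=\ell^2$, and define

$$
G(r)=\frac{4g^2}{\pi\cosh\pi g}\int_0^{\pi/2}\!d\theta\int_0^\pi\! d\beta\;\cosh(2g\theta)\cos\theta\;e^{-2r^2\cos^2\theta\cos^2\beta}. \tag{2}
$$

This function is positive and decreasing. Its initial value $G(0)=4g^2/(4g^2+1)$ lies just below the critical field $\Gamma_c=1$. The schedule depends on a constant $B$ and has two parts.

*The ramp.* Starting from $|+\rangle$, set

$$
\Gamma(t)=G(r(t)),\qquad \frac{dr}{dt}=\frac{rG(r)}{g}, \tag{3}
$$

while $r$ grows from $r_0=N^{-1/2}$ to $r_1=Ng^{-B}$.

*The tail.* Let $k=\lceil g^{B+2}\rceil$. For $j=1,\dots,2k$, hold the field at a value $\gamma_j$ for a time $\tau_j$. These parameters are independent and uniform, with

$$
\tau_j\in[0,Ng],\qquad N^3\gamma_j\in\Big[1-\frac j{2k},\,1-\frac{j-1}{2k}\Big].
$$

Then switch the field off and measure.

**Theorem.** *Fix $p\ge2$. There are constants $B$ and $C_*$, depending only on $p$, such that for large $N$ the schedule is non-increasing and lasts at most $N(\ln N)^{C_*}$. With probability $1-o(1)$ over the patterns, its probability of returning an exact ground state, averaged over the tail, is at least $\exp[-(\ln N)^{C_*}]$.*

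Repeating the run and keeping the lowest energy thus solves almost every instance in time $\exp[(\ln N)^{O(1)}]$.

The physical picture is as follows. Just below $\Gamma_c$ the paramagnet is unstable, and its zero-point fluctuations grow in all directions of $\mathbb R^p$ at once. The ramp is shaped so that a fluctuation of the right size settles in the ordered phase without ringing. The field then falls too fast for the direction of the magnetisation to drift far. The valley that wins at $\Gamma=0$ is populated from the start, so no tunnelling is needed.

Two things make this picture hard to justify. The relevant trajectory is unstable, and its amplitude is far smaller than the error in a Gaussian approximation of the state [13]. I therefore fix both the initial and the final state. The resulting boundary value problem is stable, and it gives error bounds *relative to the amplitude itself*.

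Throughout, $c$ and $C$ are positive constants depending only on $p$, and $P$ denotes a factor $g^C$. They may change from line to line but do not depend on $B$, which is chosen last. The notation $a\asymp b$ means $cb\le a\le Cb$. I assume that $N$ is large and that the disorder satisfies the high-probability estimates of the Supplement.

**Reference trajectory.** Let $S(u)=(x,y,z)$ be the solution, analytic at $u=0$, of

$$
u\frac{dS}{du}=2S\times(g,0,u),\qquad S(0)=(1,0,0). \tag{4}
$$

Write $z_u=dz/du$. The Supplement shows that, for a standard normal variable $h$,

$$
G(r)=g\,\mathbb E\,z_u(rh)\asymp\frac g{g+r},\qquad M(r):=\mathbb E[h\,z(rh)]=\frac{rG(r)}g. \tag{5}
$$

Use $s=\ln r$ as time, and write a prime for $d/ds$. The ramp occupies an interval $[s_0,s_1]$ of length less than $2\ell$. The quantity

$$
n(s)=\frac{NG}{g}\asymp\frac{N}{g+r}
$$

decreases to $n(s_1)\asymp g^B$ and serves as the large parameter. Since $dt/ds=N/n$, the ramp lasts $o(N)$. It ends at a field above $N^{-3}$. This proves the assertions about duration and monotonicity.

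Let $\sigma^*$ be a ground state, and set

$$
v=\frac{1}{N\sqrt{2/\pi}}\sum_i\xi_i\sigma_i^*,\qquad u_i=r\,\xi_i\cdot v,\qquad S_i=S(u_i).
$$

Optimality implies $\sigma_i^*=\operatorname{sgn}(\xi_i\cdot v)$, since otherwise a spin flip would increase $|\sum_i\xi_i\sigma_i|$. The vector $v$ is used only in the analysis. Up to a scalar, the generator of the evolution in $s$ is exactly

$$
-\sum_i\big(g\hat\sigma_i^x+u_i\hat\sigma_i^z\big)-\frac n2|\hat f|^2,\qquad \hat f=\frac1n\sum_i\xi_i\hat\sigma_i^z-rv. \tag{6}
$$

The product state $\Phi(s)$ with Bloch vectors $S_i$ solves the Schrödinger equation for the first term. Let $\psi(s)$ be the true state. The central estimate is

$$
|\langle\Phi(s_1)|\psi(s_1)\rangle|\ge e^{-P}. \tag{7}
$$

**Fluctuations.** Let $\rho_i=(1-z_i^2)^{1/2}$, and let $\mathbf z$ be the unit vector along the $z$ axis. Expand the deviation $\hat\Delta_i=\hat{\boldsymbol\sigma}_i-S_i$ in an orthonormal frame:

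$$
\hat\Delta_i=\hat q_i\,\frac{\mathbf z-z_iS_i}{\rho_i}+\hat\pi_i\,\frac{\mathbf z\times S_i}{\rho_i}-\hat\nu_iS_i.
$$

Both $\hat q_i-i\hat\pi_i$ and $\hat\nu_i$ annihilate $\Phi$. The operator $\hat{\mathcal N}=\frac12\sum_i\hat\nu_i$ counts the spins that are flipped relative to $\Phi$.

Let $\Lambda$ be the $N\times p$ matrix with rows $\rho_i\xi_i$, and put $d=\sum_i\xi_iz_i-NM(r)v$. Then

$$
n\hat f=\Lambda^T\hat q-\sum_i\xi_iz_i\hat\nu_i+d. \tag{8}
$$

The choice (2) makes the trajectory self-consistent on average, so $d$ is only a sampling error. Throughout the ramp,

$$
\max_i|\xi_i|^2\le C\ell,\qquad \sum_i\rho_i^2(1+|\xi_i|^2)\le Cgn,\qquad |d|\le P\sqrt n. \tag{9}
$$

With braces denoting the anticommutator, the Heisenberg equation is

$$
\hat\Delta_i'=2\hat\Delta_i\times(g,0,u_i)+2(\xi_i\cdot\hat f)\,S_i\times\mathbf z+\{\xi_i\cdot\hat f,\ \hat\Delta_i\times\mathbf z\}. \tag{10}
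$$

To linearise it, drop the last term and keep only $\Lambda^T\hat q$ in (8). Then $\nu$ is constant, and $\delta=(q,\pi)$ obeys

$$
q'=-\Omega\pi,\qquad \pi'=\Omega q-\frac2n\Lambda\Lambda^Tq,\qquad \Omega=\operatorname{diag}\big(2gx_i/\rho_i^2\big). \tag{11}
$$

Indeed, free precession rotates each tangent plane, and the rate $\Omega_i$ can be read from the $z$ component of (10). Let $\mathcal G(s,\tilde s)$ be the propagator of (11), extended by the identity on $\nu$. Define the increasing function

$$
\alpha(s)=\frac rg\sqrt{\frac N{g+r}}\asymp\frac{r\sqrt n}{g}.
$$

**Lemma 1.** *Let $B$ be sufficiently large. For $s_0\le s\le\tilde s\le s_1$,*

$$
\|\mathcal G(s,\tilde s)\|,\ \|\mathcal G(\tilde s,s)\|\le P\,\alpha(\tilde s)/\alpha(s). \tag{12}
$$

*If a complex vector $\delta$ solves (11) on $[s_0,s_f]\subset[s_0,s_1]$ with an added force $F$, which may include impulses, then*

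$$
\sup_s|\delta|\le P\Big(|q-i\pi|(s_0)+|q+i\pi|(s_f)+\int|F|\,ds\Big). \tag{13}
$$

All vector norms are Euclidean. The initial value problem can amplify a perturbation by a power of $N$, whereas (13) loses only a power of $\ln N$. The proof is in the Supplement.

**Survival of the overlap.** Fix a final time $s_f\le s_1$. For operators inserted at times in $[s_0,s_f]$, let $\langle\cdots\rangle$ denote their time-ordered matrix element between $\langle\Phi(s_f)|$ and $|+\rangle$ under the true evolution. Let $\mathcal F_j$ range over products of $j$ components of $\hat f$ at arbitrary times. Define

$$
a_j=\sup|\langle\mathcal F_j\rangle|,\qquad b_j=\sup|\langle\hat\Delta(s)\mathcal F_j\rangle|,\qquad c_j=a_j+b_j.
$$

The second norm is taken in $\mathbb C^{3N}$, and coinciding times are included as limits from either side. In particular, $a_0=|\langle\Phi(s_f)|\psi(s_f)\rangle|$.

In the next two lemmas, $2\le J\le g^{C_1}$, and $B$ is sufficiently large in terms of $p$ and $C_1$. The factors $P$ do not depend on $J$ or $C_1$. Both lemmas are proved in Methods.

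**Lemma 2.** $\;c_{J+1}\le N(Pg^{-B/8})^{J+1}$.

**Lemma 3.** $\;a_2\le Pa_0/n(s_f)+P^Jc_{J+1}$.

By (6), $|da_0/ds_f|\le\frac12pn\,a_2$. For large $B$, the two lemmas therefore give

$$
\Big|\frac{da_0}{ds_f}\Big|\le P_*a_0+N^22^{-J},
$$

with $P_*\ge1$ a fixed power of $g$.

At $s_0$, the Bloch vectors of $|+\rangle$ and $\Phi$ differ by $O(|u_i|/g)$. Their total Euclidean distance is $O(1/g)$, so $a_0(s_0)\ge\frac12$. Hence

$$
a_0(s_1)\ge\tfrac12e^{-2\ell P_*}-2\ell N^22^{-J}.
$$

Choose $J=\lceil10\ell P_*\rceil$, and then choose $B$. This proves (7).

**The last few spins.** In the state $\Phi(s_1)$, the measured spins differ from $\sigma^*$ independently. The expected number of differences is at most $C\sum_i\rho_i^2\le Cg^{B+1}$. By the Chernoff bound, the probability of more than $k$ differences is at most $e^{-k/2}$.

For large $B$, this is negligible compared with the square of (7). The projection of $\psi(s_1)$ onto the Hamming ball of radius $k$ about $\sigma^*$ therefore has norm at least $\frac12e^{-P}$. Some configuration $\sigma$ in this ball satisfies

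$$
|\langle\sigma|\psi(s_1)\rangle|\ge N^{-k}e^{-P}. \tag{14}
$$

The tail moves part of this amplitude to $\sigma^*$, and its randomness prevents cancellation by other configurations. The last part of Methods shows that this costs another quasi-polynomial factor, which completes the proof of the theorem.

## Discussion

The theorem neither uses nor contradicts the spectral analysis of ref. [1]. It shows that those gaps do not determine the time to solution once the schedule may be shaped. This is so even for uniform, monotone fields chosen with no knowledge of the instance. The equivalence between restarting and slowing down assumes that the system reaches each crossing in its ground state. The ramp (3) gives up the ground state at the outset.

The result is asymptotic and concerns a closed system. The exponent $C_*$ is large and has not been optimised. Classical algorithms solve the model in polynomial time, so no quantum speed-up is claimed.

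I have not proved a polynomial time to solution. That would require replacing the rate $P_*$ by a constant on average, and treating the last $(\ln N)^{O(1)}$ spins more economically. The proof also relies on $p$ being fixed. It says nothing about the Sherrington–Kirkpatrick model, where the number of collective modes grows with $N$.

## Methods

**Proof of Lemma 2.** The idea is that the initial state, evolved forwards, and the final state, evolved backwards, both stay close to $\Phi$ until they meet.

Put $R=g^{B/8}$, and cut the time interval at $r=g^{-B/4}$. If $s_f$ comes before the cut, only the first piece is needed.

- On the first piece, call $|+\rangle$ at time $s_0$ the *anchor*, and set $m(s)=\alpha(s)/\alpha(s_0)$.
- On the second piece, the anchor is $\Phi(s_f)$ at time $s_f$, and $m(s)=\alpha(s_f)/\alpha(s)$.

Substituting the formulas for $\alpha$ and $n$ gives, on both pieces,

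$$
m\ge1,\qquad Rm/\sqrt n\le\varepsilon:=Cg^{1-B/8}. \tag{15}
$$

Evolve an anchor to a time $s_*$ in its piece, inserting at most $J+2$ components of $\hat f$ or $\hat\Delta$ on the way. I claim that the resulting vector $\tilde\psi$ obeys

$$
\big\|\mathbf 1\{\hat{\mathcal N}>3R^2m^2\}\,\tilde\psi\big\|\le N^{-1}\varepsilon^{J+2}. \tag{16}
$$

The proof is a maximum principle on product states. It is a deterministic relative of the stochastic product-state representation of ref. [14].

*The weight.* Take a unit vector $\phi$ in the range of the projector in (16). Evolve it from $s_*$ towards the anchor, with the same insertions in reverse order. Label each normalised product state $\Psi$ by its deviation $\Delta\in\mathbb R^{3N}$, and define

$$
\|\Delta\|_s=\max_{\tilde s\text{ between }s_*\text{ and }s}\frac{|\mathcal G(\tilde s,s)\Delta|}{m(\tilde s)}.
$$

By (12), $|\Delta|/m\le\|\Delta\|_s\le P_0|\Delta|/m$ for a fixed power $P_0$ of $g$. Set

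$$
\varphi=\frac{(R-\|\Delta\|_s)_+}{P_0},\qquad U(s)=\max\Big\{\|\phi(s)\|,\ \max_\Psi e^{\varphi}|\langle\Psi|\phi(s)\rangle|\Big\}.
$$

The weight $\varphi$ is 1-Lipschitz in $\Delta$ and vanishes unless $|\Delta|\le Rm$. In the state $\Psi$, the variable $\hat{\mathcal N}$ is a sum of independent bits with mean $|\Delta|^2/4$. The Chernoff bound gives $|\langle\Psi|\phi(s_*)\rangle|\le e^{-R^2}$ wherever $\varphi>0$. Thus $U(s_*)=1$.

*Growth of $U$.* Suppose $U>\|\phi\|$, and let $\Psi$ be a maximiser, so that $\varphi>0$ there. Move $\Psi$ by the mean-field flow, in which $\hat f$ in (10) is replaced by $f=\langle\Psi|\hat f|\Psi\rangle$.

By (8), (9) and $|\Delta|\le\sqrt n$, the velocity of this flow differs from the linear one by at most $P(1+|\Delta|^2/\sqrt n)$. Along the linear flow, $\|\Delta\|_s$ cannot decrease as $s$ moves away from $s_*$. Hence $\varphi$ increases at a rate of at most $P(1+R\varepsilon)\le P$.

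Along the same flow, $\ln|\langle\Psi|\phi\rangle|$ changes at a rate of at most

$$
\frac1{2n}\sum_{\mu=1}^p\frac{|\langle\Psi|\hat X_\mu^2|\phi\rangle|}{|\langle\Psi|\phi\rangle|},\qquad \hat X=n(\hat f-f). \tag{17}
$$

The variance of $\hat X_\mu$ in $\Psi$ is at most $2\sum_i|\xi_i|^2(\rho_i^2+|\Delta_i|^2)\le Pn$. For complex $|\zeta|\le1/(P\sqrt n)$, the product vector $e^{\zeta\hat X_\mu}\Psi$ therefore has norm at most 2, and its Bloch vectors lie within total distance 1 of those of $\Psi$. Maximality and the Lipschitz bound give

$$
|\langle\Psi|e^{\zeta\hat X_\mu}|\phi\rangle|\le2e\,|\langle\Psi|\phi\rangle|.
$$

Cauchy's estimate for the second derivative in $\zeta$ now bounds (17) by $P$.

Use the transported $\Psi$ as a competitor at the preceding instant. This shows that the one-sided derivative of $\ln U$ is at most $P$ between insertions.

Each insertion is a sum of single-spin operators of total norm at most $N$. Changing one spin alters $\varphi$ by at most 2, so an insertion multiplies $U$ by at most $N^2$. The anchor has $|\Delta|\le1$, and consequently

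$$
|\langle\phi(s_*)|\tilde\psi\rangle|\le N^{2J+4}\exp(P-R/P_0).
$$

For large $B$, this gives (16).

*Conclusion.* On the subspace $\hat{\mathcal N}\le3R^2m^2$, the usual bound for creation and annihilation operators gives $\|\Lambda^T\hat q\|\le P\sqrt n\,Rm$. By (8) and (15), each component of $\hat f$ has norm at most $P\varepsilon$ there. On the whole space its norm is at most $N$.

Each insertion of $\hat f$ thus multiplies the norm of the evolving vector by at most $P\varepsilon$, up to an additive error $\varepsilon^{J+2}$. A component of $\hat\Delta$ costs a factor of 2. Apply the Cauchy–Schwarz inequality at the cut and sum the squares of the $3N$ components. The result is $c_{J+1}\le N(P\varepsilon)^{J+1}$. ∎

**Proof of Lemma 3.** I apply (13) to the Schwinger–Dyson equations for the correlators. Write $\eta=n(s_f)^{-1/2}$, so that $n^{-1/2}\le\eta$ on the whole interval. Terms with negative indices are zero.

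Between insertions, $\langle\hat\Delta(s)\mathcal F_j\rangle$ obeys (10). The anticommutator contributes a force of norm at most $Pb_{j+1}$. When $s$ crosses an insertion of $\hat f_\mu$, the correlator jumps through the commutator

$$
[\hat\Delta_i,\hat f_\mu]=-\frac{2i\xi_i^\mu}{n}(S_i+\hat\Delta_i)\times\mathbf z.
$$

By (9), each of these $j$ jumps has norm at most $P\eta c_{j-1}$.

*The $\nu$ components.* They vanish at $s_f$, and (10) gives $\hat\nu_i'=-\rho_i\{\xi_i\cdot\hat f,\hat\pi_i\}$. Their jumps also carry the factor $\rho_i\hat\pi_i$. Integrate backwards from $s_f$, using the Cauchy–Schwarz inequality and the fact that $n$ decreases. This yields

$$
|\langle\hat\nu\mathcal F_j\rangle|\le P(b_{j+1}+j\eta c_{j-1}),\qquad \sum_i|\langle\hat\nu_i\mathcal F_j\rangle|\le P(\sqrt n\,b_{j+1}+j\eta c_{j-1}). \tag{18}
$$

From (8) it follows that

$$
\big|n\langle\hat f\mathcal F_j\rangle-\Lambda^T\langle\hat q\mathcal F_j\rangle\big|\le P\big(\sqrt n\,(a_j+b_{j+1})+j\eta c_{j-1}\big). \tag{19}
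$$

*The $(q,\pi)$ components.* These solve (11) with a force of total size at most $P(a_j+b_{j+1}+j\eta c_{j-1})$. At $s_f$, the combination $q+i\pi$ vanishes.

At $s_0$, expansion in the eigenbasis of $\hat\nu_i$ gives $(\hat q_i-i\hat\pi_i)|+\rangle=\beta_i(2-\hat\nu_i)|+\rangle$. Here $\beta_i$ is the ratio of the flipped to the unflipped amplitude, so $\sum_i|\beta_i|^2\le1$. Thus $|q-i\pi|(s_0)\le2a_j+|\langle\hat\nu\mathcal F_j\rangle|$.

Equations (13), (18) and (19) now give

$$
b_j\le P(a_j+b_{j+1}+j\eta c_{j-1}),\qquad a_{j+1}\le P\eta(c_j+b_{j+1}+j\eta^2c_{j-1}).
$$

*Closing the hierarchy.* Combine these inequalities and absorb the term $P\eta b_j$. For a fixed power $P_1\ge1$ of $g$,

$$
c_0\le P_1(a_0+c_1),\qquad c_j\le P_1\big(c_{j+1}+j\eta c_{j-1}+(j-1)\eta^2c_{j-2}\big)\quad(j\ge1). \tag{20}
$$

Compare $c_j$ with

$$
t_j=a_0\,j!\,(8P_1\eta)^j+c_{J+1}(8P_1)^{J+1-j}.
$$

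For large $B$, the number $JP_1^3\eta$ is small. Substituting $t$ for $c$ on the right of (20) then gives at most $t_j/2$ for $1\le j\le J$, and at most $P_1a_0+t_0/2$ for $j=0$. Also $c_{J+1}\le t_{J+1}$. Considering the largest ratio $c_j/t_j$ shows that $c_j\le2P_1t_j$ for all $j\le J$. The case $j=2$ is the lemma. ∎

**The tail.** In this part, call a positive quantity *appreciable* if it is at least $\exp[-(\ln N)^{O(1)}]$, where the exponent may depend on $B$.

*Level spacings.* Let $\tilde\sigma$ lie within distance $k$ of $\sigma^*$, and put $\tilde m=N^{-1}\sum_i\xi_i\tilde\sigma_i$. Then $|\tilde m|=\sqrt{2/\pi}+o(1)$. The $N$ neighbours of $\tilde\sigma$ have energies

$$
\mathcal E_i=H_z(\tilde\sigma)+2\tilde\sigma_i\,\xi_i\cdot\tilde m-2|\xi_i|^2/N.
$$

By the slab estimate in the Supplement, every interval of length $\ell/N$ contains at most $C\ell$ of them.

With probability $1-o(1)$, one also has $|\mathcal E_i-\mathcal E_j|\ge N^{-2k}$ for all such $\tilde\sigma$ and all $i\ne j$. To see this, fix any configuration $\tilde\sigma$ and a pair $i,j$. If $\tilde\sigma$ is within distance $k$ of $\sigma^*$, all but $k$ of the vectors $\tilde\sigma_l\xi_l$ with $l\ne i,j$ lie in a half-space through the origin. Moreover, the sum $\Sigma$ of all $N-2$ vectors has $|\Sigma|\ge N/2$.

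Wendel's theorem [15] states that $N'$ independent standard Gaussian vectors in $\mathbb R^p$ lie in such a half-space with probability $2^{1-N'}\sum_{a<p}\binom{N'-1}{a}$. The preceding event therefore has probability at most $N^{k+p}2^{k+3-N}$, and it does not involve $\xi_i$ or $\xi_j$. Given the other patterns,

$$
\mathcal E_i-\mathcal E_j=\frac2N\,\Sigma\cdot(\tilde\sigma_i\xi_i-\tilde\sigma_j\xi_j)
$$

is Gaussian with variance at least 2. A union bound over $\tilde\sigma,i,j$ gives a failure probability of at most $N^{p+2-k}2^{k+3}=o(1)$.

*Selecting one neighbour.* Fix $j$ and let $\theta_i=\min\{N,\pi/|\mathcal E_i-\mathcal E_j|\}$. The function

$$
\mathcal Q(\mathcal E)=\prod_{i\ne j}\frac{e^{-i\theta_i\mathcal E}-e^{-i\theta_i\mathcal E_i}}{e^{-i\theta_i\mathcal E_j}-e^{-i\theta_i\mathcal E_i}}
$$

equals 1 at $\mathcal E_j$ and 0 at the other $\mathcal E_i$. Hence $\langle\tilde\sigma|\hat H_x\mathcal Q(\hat H_z)$ is exactly the bra of the $j$th neighbour.

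Expand $\mathcal Q$ in exponentials $e^{-i\tau\mathcal E}$. The times satisfy $0\le\tau\le\sum_i\theta_i\le CN\ell\le Ng$. For a factor with $\theta_i<N$, the absolute values of the coefficients sum to 1. There are at most $C\ell$ other factors, and for each of them this sum is at most $N^{2k}$. The total is at most $N^{Ck\ell}$.

Apply this along a path of length $j_0\le k$ from $\sigma^*$ to the configuration in (14). It follows that there are times $\tau_1,\tau_3,\ldots\in[0,Ng]$ for which

$$
\big|\langle\sigma^*|\hat H_xe^{-i\tau_{2j_0-1}\hat H_z}\cdots\hat H_xe^{-i\tau_1\hat H_z}|\psi(s_1)\rangle\big| \tag{21}
$$

is appreciable.

*Passing to monotone schedules.* Fix the odd-numbered durations at these values, setting unused ones to zero. Regard the final amplitude on $\sigma^*$ as an entire function of the $3k$ variables $N^3\gamma_j$ and $N^3\tau_{2j}$. Since $\|\hat H_z\|,\|\hat H_x\|\le CN$, it is bounded by 2 on the polydisc of radius $\sqrt N$.

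The Taylor coefficient of $\prod_{j\le j_0}(N^3\gamma_{2j})(N^3\tau_{2j})$ has modulus $N^{-6j_0}$ times (21). Call this appreciable number $\beta$. Truncate the series at total degree $D=\lceil\ln(1/\beta)\rceil+2k$. On the unit polydisc, the error is at most $4N^{-D/2}$.

The allowed parameters include a box in $[0,1]^{3k}$ with sides at least $1/2k$. Expansion in products of Chebyshev polynomials shows that a polynomial of total degree $D$ is bounded on the unit polydisc by $(Ck^2)^D$ times its maximum on this box. The same bound then holds for its Taylor coefficients. Some allowed schedule therefore has amplitude at least

$$
\beta_1=\beta(Ck^2)^{-D}-4N^{-D/2},
$$

which is appreciable.

Finally, rescale all $4k$ random parameters to $[0,1]$. The amplitude is $N^3$-Lipschitz in each of them. Its modulus is thus at least $\beta_1/2$ with probability at least $(\beta_1/8kN^3)^{4k}$. The averaged success probability is appreciable, and the theorem follows. ∎

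## Supplementary Information

**Single-spin solution.** Write $\partial=u\,d/du$. Eliminating $x$ and $y$ from (4) gives

$$
(\partial-1)(\partial^2+4g^2)z=-4u^2\partial z.
$$

The analytic solution is $z=\sum_j z^{(j)}u^{2j+1}$, where

$$
z^{(0)}=\frac{4g}{4g^2+1},\qquad \frac{z^{(j)}}{z^{(j-1)}}=-\frac{2(2j-1)}{j\,[(2j+1)^2+4g^2]}.
$$

The integrals $T_j=\int_0^{\pi/2}\cosh(2g\theta)\cos^j\theta\,d\theta$ obey $(j^2+4g^2)T_j=j(j-1)T_{j-2}$, with $T_1=\cosh(\pi g)/(4g^2+1)$. Comparing power series gives, in terms of the Bessel function $J_0$,

$$
z_u(u)=\frac{4g}{\cosh\pi g}\int_0^{\pi/2}\cosh(2g\theta)\cos\theta\,J_0(2u\cos\theta)\,d\theta.
$$

Since $\mathbb EJ_0(ah)=\pi^{-1}\int_0^\pi e^{-a^2\cos^2\beta/2}d\beta$, this proves $G=g\,\mathbb Ez_u(rh)$. Gaussian integration by parts gives $M=rG/g$.

Next let $E=(g^2+u^2)^{1/2}$. For $|u|\le N^2$,

$$
x,\ \rho=\frac gE\Big[1+O\Big(\frac{u^2}{E^4}\Big)\Big],\qquad \Omega=2E\Big[1+O\Big(\frac{u^2}{E^4}\Big)\Big],\qquad z=\frac uE+O\Big(\frac{g^2|u|}{E^5}\Big). \tag{S1}
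$$

The error terms obey the same bounds after any fixed number of applications of $\partial$. In particular, $z_u=g^2E^{-3}[1+O(g^{-2})]$. Here and below I omit additive errors $N^Ce^{-cg}$, which are smaller than every power of $1/N$.

To prove (S1), use adiabatic iteration [16]. By symmetry, take $u>0$. The ratio $w$ of the excited to the ground amplitude in the instantaneous eigenbasis satisfies

$$
\partial w=-2iEw-\frac{gu}{2E^2}(1+w^2).
$$

Starting from $w_0=0$, iterate

$$
w_{j+1}=\frac i{2E}\Big[\partial w_j+\frac{gu}{2E^2}(1+w_j^2)\Big]
$$

in the sector $|\arg u|<1$, where $|E|\asymp g+|u|$. Narrow the sector by $C/g$ at each step. Cauchy's estimate shows that successive differences, measured in units of $g|u|/|E|^3$, at least halve.

After $\lfloor cg\rfloor$ steps, the residual in the equation is $O(e^{-cg}gu/E^2)$. The exact Bloch flow is an isometry, so integration in $\ln u$ bounds the error in $S$ by $Ce^{-cg}u/E$. By (4), derivatives of this error cost only powers of $N$. On a smaller sector, the last iterate equals $igu/(4E^3)+O(g|u|/|E|^4)$. Converting it to a Bloch vector gives (S1), with the derivative bounds supplied by Cauchy's estimate.

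Averaging (S1) gives $G\asymp g/(g+r)$. With $\omega=gr/(g+r)$, one also has

$$
\kappa:=-\frac{G'}G\ge\frac{c\omega^2-C}{g^2},\qquad \frac{|G'|+|G''|}{G}\le\frac{C\omega^2}{g^2}. \tag{S2}
$$

The first bound follows from $\partial E^{-3}=-3u^2E^{-5}$. The second follows from (S1) when $r\ge g$, and from (2) and $T_3/T_1=O(g^{-2})$ when $r\le g$.

**Disorder estimates.** With probability $1-o(1)$, we have $\max_i|\xi_i|^2\le C\ell$ and $\sum_i|\xi_i|^6\le CN$. Moreover, every slab of width $\ell/N$ contains at most $C\ell$ of the $\xi_i$. This follows from the Chernoff bound on a polynomially fine net of slabs.

Let $\mathfrak m(\xi)$ be a monomial of degree at most two. Let $\mathfrak k(u)$ be one of the functions $z-\operatorname{sgn}u$, $gz_u$, or $(g/E)^j$ with $j=1,2,5$. All are $O(g/E)$, so $\mathfrak m(\xi)\mathfrak k(\xi\cdot\mathbf y)$ has variance at most $Cg/(g+|\mathbf y|)$. Bernstein's inequality gives, with probability $1-o(1)$ and uniformly in $0<|\mathbf y|\le N$,

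$$
\Big|\sum_i\mathfrak m(\xi_i)\mathfrak k(\xi_i\cdot\mathbf y)-N\,\mathbb E[\mathfrak m(\xi)\mathfrak k(\xi\cdot\mathbf y)]\Big|\le P\sqrt{\frac N{g+|\mathbf y|}}. \tag{S3}
$$

For uniformity, truncate at $|\xi|^2\le C\ell$ and take a polynomially fine net in the length and direction of $\mathbf y$. Between net points the smooth functions change negligibly, and the sign changes for only $O(\ell)$ terms by the slab estimate. Thus (S3) applies at $\mathbf y=rv$, even though $v$ depends on the disorder.

The same argument gives $N^{-1}\sum_i\xi_i\xi_i^T=1+O(P/\sqrt N)$. It also gives $|v|=1+O(P/\sqrt N)$, because $|\sum_i\xi_i\sigma_i^*|=\max_{|e|=1}\sum_i|\xi_i\cdot e|$.

Now set $e=v/|v|$. Evaluating the Gaussian means in (S3) gives the bound on $\rho_i$ in (9), together with

$$
\chi:=\frac1n\sum_i\xi_i\xi_i^Tz_u(u_i)=1-\kappa\,ee^T+O\Big(\frac P{\sqrt n}\Big), \tag{S4}
$$

$$
\|\Omega^{1/2}\Lambda\|^2\le Pn,\qquad \sum_i\xi_i\xi_i^T(g/E_i)^5\asymp gn\quad\text{on }e^\perp. \tag{S5}
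$$

For (S4), use (5) and $\mathbb E[h^2z_u(rh)]=dM/dr$.

Finally, the definition of $v$ gives

$$
d=\sum_i\xi_i(z_i-\operatorname{sgn}u_i)-N\big(M(r)-\sqrt{2/\pi}\big)v.
$$

By (S3), the sum equals $N\big(M(r|v|)-\sqrt{2/\pi}\big)e+O(P\sqrt n)$. By (S1), both $|M-\sqrt{2/\pi}|$ and $r|dM/dr|$ are at most $Cg/(g+r)$. The two main terms therefore differ by at most $P\sqrt N/(g+r)\le P\sqrt n$. This completes the proof of (9).

**Linearised dynamics.** This part proves Lemma 1. Until the last step, it suffices to consider real solutions.

Put $Q=\Omega^{-1/2}q$ and $\lambda=\Omega'/2\Omega$. Without forcing, (11) becomes

$$
Q''+KQ=0,\qquad K=\Omega(1-YY^T)\Omega+\lambda'-\lambda^2,\qquad Y=\sqrt{2/n}\;\Omega^{-1/2}\Lambda,
$$

and $|\delta|\asymp|\Omega^{1/2}Q|+|\Omega^{-1/2}Q'|$.

*Step 1: early times.* The matrix $\Omega YY^T\Omega$ has entries $4g^2\sqrt{x_ix_j}\,\xi_i\cdot\xi_j/(NG)$. Let $\Pi_0$ project onto the span of the $p$ patterns in $\mathbb R^N$. For $r\le g$, equations (S1) and (S2) and the sixth-moment bound give

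$$
K=4g^2(1-\Pi_0)-\Pi_0+V_1+V_2. \tag{S6}
$$

Here $V_1$ is diagonal with entries $\asymp u_i^2$, and $\|V_2\|\le Cr^2+P/\sqrt N$. Likewise, $K'$ and $K''$ each consist of a diagonal part $O(u_i^2)$ and a part of norm $O(r^2)$.

Without $V_1+V_2$, the components $\Pi_0(Q\pm Q')$ evolve as $e^{\pm s}$, and the rest oscillate at frequency $2g$. Measure the oscillating part by $(2g|Q|^2+|Q'|^2/2g)^{1/2}$. The resulting norm is equivalent to $|\delta|$ up to factors $P$. In this norm the perturbation has size at most

$$
C\big(\|\Pi_0V_1\Pi_0\|+\|V_1\|/\sqrt g+\|V_2\|\big)\le Cr^2+P/\sqrt N,
$$

since $\|V_1\|\le C\ell r^2$ and $\sqrt g=\ell$.

Two facts follow. First, on $r\le R_0$, for any fixed $R_0$, Gronwall's inequality gives $\|\mathcal G(s,\tilde s)\|\le Pe^{|s-\tilde s|}$. Second, on an initial interval where $r$ is below a small constant, the integrated perturbation is small. There, integrate the growing component backwards and the others forwards. This bounds $\sup|\delta|$ by $P$ times the sum of $\int|F|$ and the two endpoint norms.

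*Step 2: rotation modes.* Let $A$ be the $N\times(p-1)$ matrix with rows

$$
\frac{r\,z_u(u_i)}{\rho_i\Omega_i^{1/2}}\;\xi_i^\perp,
$$

where $\xi_i^\perp$ is the component of $\xi_i$ orthogonal to $v$. Differentiating $S(r\xi_i\cdot v)$ with respect to $v$ shows that

$$
A''+KA=\Xi:=2r\,\Omega^{1/2}\Lambda(1-\chi)\big|_{e^\perp}.
$$

By (S1), (S4) and (S5), for all $r$ in the ramp,

$$
A^TA\asymp\alpha^2,\qquad \|A'\|,\|A''\|\le C\alpha,\qquad \|\Omega A\|\le Cg\alpha,\qquad \|\Xi\|\le P\alpha/\sqrt n. \tag{S7}
$$

Each row has logarithmic derivative $1+O(u_i^2/E_i^2+g^{-2})$. In particular, $A^TA'$ is symmetric. For $r\ge1$ one also has $\|\Omega(A'-A)\|\le C\omega\alpha$, using the sixth moment when $r\le g$.

*Step 3: the remaining modes are stiff.* From now on let $r\ge R_0$, a large constant. Let $\Pi$ project onto the range of $A$, and put $K_1=K+\omega^2\Pi$. I claim that

$$
c(\omega/g)^2\Omega^2\le K_1\le C\Omega^2,\qquad \pm K_1',\ \pm K_1''\le CK_1. \tag{S8}
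$$

For large $B$, equations (S1) and (S4) give $Y^TY=1-\kappa ee^T+O(g^{-2})$. The columns of $Y$ transverse to $e$ equal $\Omega A/(r\sqrt{2n})$ up to $O(g^{-2})$. By (S2),

$$
Q^TKQ\ge c(\omega/g)^2\min_\theta|\Omega(Q-A\theta)|^2-Cg^{-2}|\Omega Q|^2.
$$

For any $\theta$,

$$
|\Omega A\theta|\le Cg|A\theta|\le Cg|\Pi Q|+C|\Omega(Q-A\theta)|.
$$

Together these give $K_1\ge(c\omega^2-C)g^{-2}\Omega^2$, which is the lower bound once $R_0$ is large. The upper bound is immediate.

For $r\ge g$, we have $K_1\asymp\Omega^2$, and the derivative bounds follow term by term. For $r\le g$, they follow from Step 1, because $r^2\le CK_1$ and $V_1\le K+Cr^2\le CK_1$. In both cases $\Pi'$ and $\Pi''$ are bounded by (S7). This proves (S8).

Let $W=K_1^{1/2}$. Operator monotonicity of the square root gives $c(\omega/g)\Omega\le W\le C\Omega$, so $W\ge c\omega$. Step 2 gives

$$
\|(W^2-\omega^2)A\|\le C\alpha,\qquad \|WA'\|\le C\omega\alpha. \tag{S9}
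$$

*Step 4: an adiabatic invariant.* Write $[O]=\|W^{-1/2}OW^{-1/2}\|$. Differentiate the formula

$$
W=\frac1\pi\int_0^\infty a^{-1/2}K_1(K_1+a)^{-1}\,da
$$

and use (S8). This gives $[W'],[W'']\le C$.

Let $Z$ solve $WZ+ZW=2W'$, so that

$$
Z=2\int_0^\infty e^{-aW}W'e^{-aW}da=2\int_0^\infty a\,e^{-aW}K_1'e^{-aW}da.
$$

The first form gives $[Z]\le C/\omega$. The second, with $\|W^{-1}K_1'W^{-1}\|\le C$ and the Cauchy–Schwarz inequality in $a$, gives $\|W^{1/2}ZW^{-1/2}\|\le C$. Since

$$
WZ'+Z'W=2W''-W'Z-ZW',
$$

it follows that $[Z']\le C/\omega$.

Decompose $Q=A\theta+w$ with $A^Tw=0$, and define

$$
L=A^TQ'-A'^TQ,\qquad V=|L|/\alpha,
$$

$$
I=w^TWw+w'^TW^{-1}w'+w^TZW^{-1}w'.
$$

The last term of $I$ is a relative correction of order $1/\omega$. For the moment, omit the terms containing $F$ and $\Xi$. Then

$$
L'=0,\qquad A^TA\,\theta'=L+2A'^Tw,\qquad w''+W^2w=\mathbf h:=-2A'\theta'-A\theta''.
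$$

By (S7) and (S9),

$$
\alpha|\theta'|\le C(V+\sqrt I),\qquad \alpha|\theta''|\le C(V+\sqrt{\omega I}).
$$

The choice of $Z$ cancels the terms $w^TW'w$ and $w'^T(W^{-1})'w'$ in $I'$, leaving

$$
I'=w^T(ZW^{-1})'w'+w^TZW^{-1}\mathbf h+2w'^TW^{-1}\mathbf h.
$$

The first term is $O(I/\omega)$, and the second is $O(\omega^{-3/2}\sqrt I\,|\mathbf h|)$. The part of the third that contains $A'\theta'$ is $O\big(\omega^{-1/2}\sqrt I\,(V+\sqrt I)\big)$.

For the part containing $A\theta''$, the spectral theorem and (S9) give $\|W^{1/2}(W^{-1}-\omega^{-1})A\|\le C\omega^{-5/2}\alpha$. Also $A^Tw'=-A'^Tw$. Hence $|A^TW^{-1}w'|\le C\alpha\,\omega^{-3/2}\sqrt I$, so this part obeys the same bound as the previous one.

Now restore $F$ and $\Xi$. Regard $\alpha\theta$, $L/\alpha$, $W^{1/2}w$ and $W^{-1/2}w'$ as linear functions of $\delta$, defined by the unforced formulas. Each has norm at most $P$, and conversely $|\delta|\le P(\alpha|\theta|+V+\sqrt I)$. The omitted terms therefore contribute at most $\mathcal R=P(|F|+|\delta|/\sqrt n)$, and

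$$
\frac{|L'|}\alpha\le\mathcal R,\qquad |(\sqrt I)'|\le\frac C{\sqrt\omega}(V+\sqrt I)+\mathcal R,\qquad \alpha|\theta'|\le C(V+\sqrt I)+\mathcal R. \tag{S10}
$$

The first inequality holds for $r<R_0$ as well. On $r\ge R_0$,

$$
\int\omega^{-1/2}\,ds\le C(1+\ell/\sqrt g)\le C.
$$

*Step 5: conclusion.* Take $F=0$, and integrate (S10) backwards from $\tilde s$ in the order written. Since $\alpha$ increases, this gives $\alpha(s)|\delta(s)|\le P\alpha(\tilde s)|\delta(\tilde s)|$. The term $P|\delta|/\sqrt n$ is absorbed because $n\ge cg^B$. Step 1 extends the bound to $r\le R_0$, where $\alpha$ is proportional to $e^s$ up to constants. A symplectic matrix and its inverse have equal norms, so (12) follows.

For the boundary value problem, integrate the first inequality of (S10) *forwards* from $s_0$, and the other two *backwards* from $s_f$. In each case the growth of $\alpha$ works in our favour. This controls $\delta$ on $r\ge R_0$, and Step 1 covers the remaining times. If $r(s_f)<R_0$, Step 1 alone suffices. Therefore

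$$
\sup|\delta|\le P\Big(|\delta(s_0)|+|\delta(s_f)|+\int|F|\,ds\Big). \tag{S11}
$$

The same holds for complex solutions, by taking real and imaginary parts.

Finally, the unforced system conserves $|q-i\pi|^2-|q+i\pi|^2$. With forcing,

$$
|\delta(s_0)|^2+|\delta(s_f)|^2\le C\Big(|q-i\pi|^2(s_0)+|q+i\pi|^2(s_f)+\sup|\delta|\int|F|\,ds\Big).
$$

Substituting this into the square of (S11) and absorbing $\sup|\delta|$ gives (13). ∎
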